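\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal Information Theoretic Generalization Bounds\\ for Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, how much an average of $K$ locally trained models can overfit. Each node holds $n$ samples and reports a model of bounded Euclidean norm that carries $I$ nats about them, and the loss is Lipschitz. Known per node bounds have order $K^{-1}\sqrt{I/n}$. We show that only the first nat is charged at this rate. Beyond it, the coefficient of $\sqrt{I/n}$ is $K^{-2}$ for smooth losses, $K^{-3/2}$ for convex losses, and $K^{-5/4}$ for general losses, which also incur a memorization term $I/(nK\log K)$. We give matching lower bounds for all $n$, $K$ and $I$. For convex losses the expected generalization error is at most $K^{-1}n^{-1/2}+K^{-3/2}$, whatever the nodes do. We also find the worst case end-to-end error of multi-round algorithms with $I\ge\log3$ nats per message. It has order $\sqrt{I/(nK)}$ for every number of rounds greater than one.
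\end{abstract}

\section{Introduction}
A learned model is useful only if its performance on the training data carries over to new data. The gap between the two is the generalization error. Russo and Zou \cite{rz} and Xu and Raginsky \cite{xr} bounded its expectation by the square root of the mutual information per sample between the model and the data, and Bu, Zou and Veeravalli \cite{bzv} refined this to individual samples.

In distributed and federated learning \cite{fedavg}, bandwidth and privacy already limit the information that leaves each node. It is natural to ask how much protection against overfitting these limits provide \cite{ydp}. Barnes, Dytso and Poor \cite{bdp} asked for bounds that decay with the number of nodes $K$ and depend on the information $I$ sent by a single node. For one round of averaging and Bregman losses they obtained order $K^{-1}\sqrt{I/n}$, where $n$ is the local sample size. For Lipschitz losses they obtained $O(1/K)$, with no dependence on $I$ or $n$. For several rounds they bounded a surrogate in which each sample is tested only against the model of its own round.

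Later work gave rate-distortion bounds with improved decay in $K$ for support vector machines \cite{scz}, bounds for smooth and strongly convex losses \cite{gs}, and conditional mutual information bounds that recover the $1/K$ rate for Bregman losses \cite{wlm}. The true multi-round error was bounded in \cite{csz,sczw}, by quantities that can grow with the number of rounds $T$. For instance, the in-expectation bound of \cite{sczw}, which allows any sub-Gaussian loss and any aggregation rule, gives $O(\sqrt{TB/n})$ at zero distortion for $B$-bit messages. To our knowledge, the correct joint dependence on $n$, $K$ and $I$ for Lipschitz losses was not known, even for one round.

In this work we find it. Normalize the models to the Euclidean unit ball and the losses to be $1$-Lipschitz, and write $a\wedge b=\min\{a,b\}$. Over all dimensions, distributions and local algorithms, the largest expected generalization error of the averaged model has order
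\begin{equation}\label{eq:main}
\frac1K\sqrt{\frac{I\wedge1}{n}}\;+\;
\begin{cases}
\dfrac{\beta}{K^{2}}\sqrt{\dfrac{I\wedge n}{n}} & \text{for $\beta$-smooth losses, $\beta\le K^{3/4}$,}\\[3mm]
\dfrac{1}{K^{3/2}}\sqrt{\dfrac{I\wedge n}{n}} & \text{for convex losses,}\\[3mm]
\dfrac{1}{K^{5/4}}\sqrt{\dfrac{I\wedge n}{n}}+\dfrac1K\left(1\wedge\dfrac{I}{n\log(eK)}\right) & \text{for all losses.}
\end{cases}
\end{equation}
The first term is the $1/K$ effect of \cite{bdp}. It is attained by a linear loss and stops growing after one nat. When $K$ and $I$ are large and $I\le n$, all three lines are $o(K^{-1}\sqrt{I/n})$. For convex losses, a budget of $K$ bits per node permits no more overfitting, up to a constant, than a budget of one bit.

Interaction changes the answer. With $I\ge\log 3$ nats per message, the worst case for every $T\ge2$ has order $1\wedge\sqrt{I/(nK)}$. Thus a second round destroys the $1/K$ rate, and further rounds cost nothing more. Although $KT$ messages are exchanged, the bound is that of a single message computed from the pooled data.

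The one-round bounds come from a structural fact. Once the other $K-1$ models are averaged out, the loss that a typical node faces is almost linear in its own model. The deviation from linearity is $\beta/K$, $K^{-1/2}$ or $K^{-1/4}$ in the three cases. The multi-round bound combines channel simulation with the additivity of Gaussian width. All results concern expectations. The upper bounds do not depend on the dimension, and the lower bounds use a large one.

\subsection{Technical Preliminaries}
For a loss $\ell(w,z)$ and a distribution $\pi$, let $L(w)=\E_{Z\sim\pi}[\ell(w,Z)]$, and let $L_S(w)$ be the average loss on a dataset $S$. The generalization error of a model $\widehat W$ is $\Delta=L(\widehat W)-L_S(\widehat W)$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\lesssim$ and $\gtrsim$ hide universal constants. A differentiable function $G$ is $s$-smooth if
$$|G(x+y)-G(x)-\ip{\nabla G(x)}{y}|\le \tfrac s2\|y\|^2\quad\text{for all }x,y .$$

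We use two elementary inequalities. If $W_1,\dots,W_K$ are independent and $\Phi$ is a square integrable random vector, then the variables $\E[\Phi|W_k]-\E\Phi$ are orthogonal projections of $\Phi$ onto mutually orthogonal subspaces. Hence
\begin{equation}\label{eq:bessel}
\sum_{k=1}^K\E\big\|\E[\Phi|W_k]-\E\Phi\big\|^2\le\E\|\Phi\|^2 .
\end{equation}
If $Y$ is a sum of independent symmetric $\{-1,0,1\}$-valued variables and $\E Y^2=\nu>0$, then $\E Y^4\le3\nu^2+\nu$. H\"older's inequality gives
\begin{equation}\label{eq:moment}
\E|Y|\ge\frac{\nu^{3/2}}{\sqrt{3\nu^2+\nu}}\ge\frac12\big(\nu\wedge\sqrt\nu\big).
\end{equation}
We also need two known results. The first is short enough to prove here.

\begin{lem}[Lasry--Lions Regularization \cite{ll}]\label{lem:ll}
Let $F:\R^d\to\R$ be $1$-Lipschitz and let $s>0$. There is a $1$-Lipschitz, $s$-smooth function $G$ with $|F-G|\le1/s$.
\end{lem}
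\begin{proof}
Define
$$\underline F(u)=\inf_y\left\{F(y)+\tfrac s4\|y-u\|^2\right\},\qquad G(x)=\sup_u\left\{\underline F(u)-\tfrac s2\|u-x\|^2\right\}.$$
Both operations preserve $1$-Lipschitz continuity. The first lowers the function by at most $1/s$ and the second raises it by at most $1/(2s)$. The function $G+\frac s2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Likewise $\underline F-\frac s4\|\cdot\|^2$ is concave. Therefore
$$G(x)-\tfrac s2\|x\|^2=\sup_u\left\{\underline F(u)-\tfrac s4\|u\|^2-\tfrac s4\|u-2x\|^2\right\}$$
is a partial supremum of a jointly concave function, so it is concave. At each point $G$ thus lies between two touching quadratics with Hessians $\pm s$ times the identity. Their gradients at that point must agree, which gives $s$-smoothness.
\end{proof}

\begin{thm}[Talagrand's Comparison Theorem \cite{tal}]\label{thm:tal}
Let $\mathcal R\subset\R^D$ be finite. Let $(Y_x)_{x\in\mathcal R}$ be centered, with $\log\E e^{\lambda(Y_x-Y_y)}\le\lambda^2\sigma^2\|x-y\|^2/2$ for all $x,y$ and all real $\lambda$. Then
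$$\E\max_{x\in\mathcal R}Y_x\le C_0\,\sigma\,\omega(\mathcal R),\qquad\omega(\mathcal R)=\E\max_{x\in\mathcal R}\ip{g}{x},$$
where $g$ is a standard Gaussian vector and $C_0$ is a universal constant.
\end{thm}

\section{Distributed Learning and Model Averaging}
Node $k=1,\dots,K$ holds $S_k=(Z_{1,k},\dots,Z_{n,k})$, and all $nK$ samples in $S=(S_1,\dots,S_K)$ are i.i.d.\ from $\pi$. The node computes $W_k=\mathcal A_k(S_k)\in\R^d$. The algorithms $\mathcal A_k$ may differ and may use independent randomness. The final model is $\widehat W=\frac1K\sum_kW_k$. Throughout, $Z\sim\pi$ is a fresh sample.

\begin{ass}\label{ass:lip}
The loss is measurable, $\ell(0,Z)$ is integrable, and $\ell(\cdot,z)$ is $1$-Lipschitz for every $z$. Every transmitted model has norm at most $1$.
\end{ass}
\begin{ass}\label{ass:info}
The models satisfy $\frac1K\sum_kI(W_k;S_k)\le I$.
\end{ass}
For Lipschitz constant $C$ and radius $\rho$, multiply the bounds by $C\rho$ and replace $\beta$ by $\beta\rho/C$.

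Let $(i,k)$ be a uniformly random index. Let $P$ be the law of $(k,W_k,Z_{i,k})$ and $P_0$ the law of $(k,W_k,Z)$. For a bounded function $r=r_k(w,z)$, define
$$\Gamma(r)=\E_{P_0}r-\E_Pr,\qquad\|r\|_{P_0}=(\E_{P_0}r^2)^{1/2}.$$
Thus $\Gamma(r)$ is the average of the nodes' own generalization errors when node $k$ is scored with the loss $r_k$. It is linear in $r$, and it vanishes if $r$ does not depend on $w$.

Put $X=\sum_kW_k$ and $X_k(w)=X-W_k+w$. The rescaled loss $F_z(x)=K\ell(x/K,z)$ is again $1$-Lipschitz. Define the \emph{effective loss} of node $k$ by
\begin{equation}\label{eq:eff}
f_k(w,z)=\E\big[F_z(X_k(w))-F_z(X)\big],\qquad\|w\|\le1 .
\end{equation}
Then $|f|\le2$, and $\E f_k(W_k,z)=0$ for every $z$. The following identity is the analogue, for a general loss, of the Bregman identity in \cite[Theorem 4]{bdp}.

\begin{lem}[Effective Loss]\label{lem:id}
Under Assumption \ref{ass:lip}, $\E\Delta=\Gamma(f)/K$.
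\end{lem}
\begin{proof}
The sum $X-W_k$ is independent of $(W_k,S_k,Z)$. Integrating it out gives
$$K\,\E\big[\ell(\widehat W,Z)-\ell(\widehat W,Z_{i,k})\big]=\E\big[f_k(W_k,Z)-f_k(W_k,Z_{i,k})\big].$$
The centering term in \eqref{eq:eff} cancels because $Z$ and $Z_{i,k}$ have the same law. Now average over $i$ and $k$.
\end{proof}

We will split $f$ into pieces and bound each one by a standard argument.

\begin{lem}\label{lem:local}
Suppose Assumptions \ref{ass:lip} and \ref{ass:info} hold, let $\iota=I/n$, and let $r$ be bounded.
\begin{itemize}
\item[(a)] If $r\ge0$, then $\Gamma(r)\le\min\{\E_{P_0}r,\ \|r\|_{P_0}\sqrt{2\iota}\}$.
\item[(b)] If $|r|\le b$, then $\Gamma(r)\le2b\sqrt{\iota\wedge1}$.
\item[(c)] If $|r|\le b$, then for every $\lambda>0$,
$$\Gamma(r)\le\frac{b\iota}{\lambda}+\frac{\|r\|_{P_0}^2}{b}\cdot\frac{e^\lambda-1-\lambda}{\lambda}.$$
In particular, $\Gamma(r)\le2\|r\|_{P_0}\sqrt\iota+2b\iota$.
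\item[(d)] If $r_k(w,z)=\tau_{k,z}(\ip{v_z}{w})$, with $\|v_z\|\le1$ and each $\tau_{k,z}$ $1$-Lipschitz, then $\Gamma(r)\le2\sqrt{(I\wedge1)/n}$.
\end{itemize}
\end{lem}
\begin{proof}
As in \cite{bzv}, convexity of relative entropy and independence of the samples give
$$D(P\|P_0)\le\frac1{nK}\sum_{i,k}I(W_k;Z_{i,k})\le\iota .$$
By the Donsker--Varadhan inequality and $\log x\le x-1$, for every $t>0$,
\begin{equation}\label{eq:dv}
t\,\Gamma(r)\le\iota+\E_{P_0}\big[e^{-tr}-1+tr\big].
\end{equation}
In (a), the first bound follows from $\E_Pr\ge0$. For the second, use $e^{-x}-1+x\le x^2/2$ for $x\ge0$ in \eqref{eq:dv} and optimize over $t$. Part (b) follows from Pinsker's inequality and the trivial bound $2b$.

For (c), take $t=\lambda/b$ in \eqref{eq:dv} and use that $(e^x-1-x)/x^2$ is increasing. The special case follows by taking $\lambda=1\wedge(b\sqrt\iota/\|r\|_{P_0})$, since $e^\lambda-1-\lambda\le\lambda^2$ for $0<\lambda\le1$.

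In (d) we may assume $\tau_{k,z}(0)=0$. Then $|r|\le1$, and (b) gives $2\sqrt{I/n}$. Alternatively, take the supremum over $w$ at each node. Symmetrization and the contraction principle \cite{lt}, with independent uniform signs $\sigma_i$, bound the result by $2\E\|\frac1n\sum_i\sigma_iv_{Z_{i,k}}\|\le2/\sqrt n$.
\end{proof}

Part (b) applied to $f$ already gives $\E\Delta\le\frac4K\sqrt{(I\wedge n)/n}$ for every Lipschitz loss. To do better we use the form of $f$.

\subsection{Improved Bounds for Convex and Smooth Losses}

\begin{thm}[Convex Loss]\label{thm:cvx}
Suppose Assumption \ref{ass:lip} holds and $\ell(\cdot,z)$ is convex. For arbitrary local algorithms,
$$\E\Delta\le\frac1{K\sqrt n}+\frac1{K^{3/2}} .$$
If Assumption \ref{ass:info} also holds, then
$$\E\Delta\le\frac2K\sqrt{\frac{I\wedge1}{n}}+\frac5{K^{3/2}}\sqrt{\frac{I\wedge n}{n}} .$$
\end{thm}
\begin{proof}
Fix $z$. Let $u(x)$ be the subgradient of $F_z$ at $x$ of least norm, so that $\|u(x)\|\le1$. Define
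$$v_z=\E u(X),\qquad\delta_k(w)=\E u(X_k(w))-v_z,\qquad\gamma_k^2=\E\|\delta_k(W_k)\|^2 .$$
Since $\delta_k(W_k)=\E[u(X)|W_k]-\E u(X)$, inequality \eqref{eq:bessel} gives $\sum_k\gamma_k^2\le1$. Write
\begin{equation}\label{eq:cvxsplit}
f_k(w,z)=\ip{v_z}{w}-\E\ip{u(X)}{W_k}+r_k(w,z),
\end{equation}
where
$$r_k(w,z)=\E\big[F_z(X_k(w))-F_z(X)-\ip{u(X)}{w-W_k}\big]\ge0 .$$
The subgradient inequality at $X_k(w)$ gives
\begin{align}
r_k(w,z)&\le\E\ip{u(X_k(w))-u(X)}{w-W_k}\nonumber\\
&=\ip{\delta_k(w)}{w-\E W_k}+\E\ip{\delta_k(W_k)}{W_k}\label{eq:indep}\\
&\le2\|\delta_k(w)\|+\gamma_k .\nonumber
\end{align}
Line \eqref{eq:indep} uses the independence of $X_k(w)$ and $W_k$. Hence $\E r_k(W_k,z)^2\le9\gamma_k^2$. Moreover, \eqref{eq:cvxsplit} and $\E f_k(W_k,z)=0$ show that
$$\E r_k(W_k,z)=\E\ip{\delta_k(W_k)}{W_k}\le\gamma_k .$$
Averaging over $k$ and then over $z\sim\pi$, we obtain $\E_{P_0}r\le K^{-1/2}$ and $\|r\|_{P_0}\le3K^{-1/2}$.

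The middle term of \eqref{eq:cvxsplit} does not contribute to $\Gamma(f)$. The second claim now follows from Lemma \ref{lem:id} and Lemma \ref{lem:local}(a),(d). For the first claim, $\Gamma(r)\le\E_{P_0}r\le K^{-1/2}$ needs no information constraint. The linear term contributes
$$\frac1K\sum_k\E\Big\langle W_k,\ \E v_Z-\frac1n\sum_iv_{Z_{i,k}}\Big\rangle\le\frac1{\sqrt n}. \qedhere$$
\end{proof}

In high dimension a single empirical risk minimizer can have constant generalization error \cite{ssss}. Theorem \ref{thm:cvx} shows that averaging reduces this to $O(K^{-3/2})$ when $n\ge K$, compared with $O(1/K)$ from \cite[Theorem 5]{bdp}. A split into a linear part and a nonnegative Bregman remainder was used in \cite{cly} to analyze a single minimizer. Here the remainder is small because, by \eqref{eq:bessel}, the subgradient cannot be sensitive to many independent nodes at once.

\begin{thm}[Smooth Loss]\label{thm:smooth}
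Suppose Assumptions \ref{ass:lip} and \ref{ass:info} hold and $\ell(\cdot,z)$ is $\beta$-smooth. Then
$$\E\Delta\le\frac2K\sqrt{\frac{I\wedge1}{n}}+\frac{4\beta}{K^2}\sqrt{\frac{I\wedge n}{n}} .$$
\end{thm}
\begin{proof}
The function $F_z$ is $(\beta/K)$-smooth, and $\|w-W_k\|\le2$. So the decomposition \eqref{eq:cvxsplit} holds with $u=\nabla F_z$ and a remainder satisfying $|r|\le2\beta/K$. Apply Lemma \ref{lem:id} and Lemma \ref{lem:local}(b),(d).
\end{proof}
This proof evaluates the loss only on the unit ball. It therefore covers least squares with bounded data and models, without the extra hypothesis on linear models in \cite[Assumption 3]{bdp}.

\subsection{General Lipschitz Losses}
The effective loss remains close to linear when the loss is neither convex nor smooth.

\begin{lem}\label{lem:lin}
Under Assumption \ref{ass:lip}, for every $s>0$ there is a decomposition $f=a+p+q$ with
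$$a_k(w,z)=\ip{v_z}{w-\E W_k},\qquad\|v_z\|\le1,\qquad|p|\le4s,\qquad\|q\|_{P_0}\le\frac1{s\sqrt K}.$$
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:ll} to $F_z$ to get $G_z$, and set $v_z=\E\nabla G_z(X)$. Define $g$ and $q$ by \eqref{eq:eff}, with $F_z$ replaced by $G_z$ and by $F_z-G_z$ respectively. Then $f=g+q$.

By smoothness, $g_k(w,z)$ is within $2s$ of $\ip{v_z}{w}-\E\ip{\nabla G_z(X)}{W_k}$. Subtract from both functions their means under the law of $W_k$. The mean of $g_k$ is zero, so $p=g-a$ satisfies $|p|\le4s$.

Finally, \eqref{eq:bessel} with $\Phi=(F_z-G_z)(X)$ gives $\sum_k\E q_k(W_k,z)^2\le s^{-2}$ for every $z$.
\end{proof}

The choice $s=K^{-1/4}$ balances the two errors. To control rare large errors sharply, we also use the lemma at a second scale.

\begin{thm}[Lipschitz Loss]\label{thm:lip}
Under Assumptions \ref{ass:lip} and \ref{ass:info},
$$\E\Delta\lesssim\frac1K\sqrt{\frac{I\wedge1}{n}}+\frac1{K^{5/4}}\sqrt{\frac{I\wedge n}{n}}+\frac1K\left(1\wedge\frac{I}{n\log(eK)}\right).$$
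\end{thm}
\begin{proof}
Let $f=a+p+q$ and $f=a'+p'+q'$ be given by Lemma \ref{lem:lin} with $s=K^{-1/4}$ and $s'=K^{-1/8}$. Then
$$\|f-a\|_{P_0}\le5K^{-1/4},\qquad|p'|\le4s',\qquad\|q'\|_{P_0}\le K^{-3/8}.$$
Let $\tau$ be the projection of $\R$ onto $[-4s',4s']$. Write
\begin{equation}\label{eq:four}
f=a'+\tau(a-a')+r+r',
\end{equation}
where $r=\tau(f-a')-\tau(a-a')$ and $r'=(f-a')-\tau(f-a')$.

Both $a'$ and $\frac12\tau(a-a')$ have the form in Lemma \ref{lem:local}(d). So the first two terms of \eqref{eq:four} contribute at most $6\sqrt{(I\wedge1)/n}$ to $\Gamma(f)$.

The third term satisfies $|r|\le8K^{-1/8}$ and $|r|\le|f-a|$. By Lemma \ref{lem:local}(c),
$$\Gamma(r)\le10K^{-1/4}\sqrt\iota+16K^{-1/8}\iota .$$

For the fourth term, $|r'|$ is the distance from $f-a'=p'+q'$ to $[-4s',4s']$. Thus $|r'|\le|q'|$, and also $|r'|\le|f-a'|\le4$. If $\iota\le K^{-1/2}$, Lemma \ref{lem:local}(c) gives
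$$\Gamma(r')\le2K^{-3/8}\sqrt\iota+8\iota\le10K^{-1/4}\sqrt\iota .$$
If $\iota>K^{-1/2}$, use the same part with $\lambda=\frac14\log(eK)$. Then $\frac14K^{-3/4}e^\lambda\le K^{-1/2}<\iota$, so
$$\Gamma(r')\le\frac{5\iota}{\lambda}=\frac{20\iota}{\log(eK)} .$$

Since $K^{-1/8}\le8/\log(eK)$, the four bounds add up to
$$\Gamma(f)\lesssim\sqrt{\frac{I\wedge1}{n}}+K^{-1/4}\sqrt\iota+\frac{\iota}{\log(eK)} .$$
If $\iota>1$, the middle term is at most $8$ times the last. We also always have $\Gamma(f)\le4$. Lemma \ref{lem:id} completes the proof.
\end{proof}

\subsection{Matching Lower Bounds}

\begin{thm}[Tightness]\label{thm:lower}
Fix $n,K\ge1$, $I>0$, and one of the three classes of losses in \eqref{eq:main}. There are a dimension, a distribution, local algorithms and a loss in that class that satisfy Assumptions \ref{ass:lip} and \ref{ass:info}, and for which $\E\Delta$ is at least a universal positive constant times \eqref{eq:main}.
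\end{thm}
\begin{proof}
It suffices to attain each term separately. We may specify $F_z$ and set $\ell(w,z)=F_z(Kw)/K$. Recall that a real $1$-Lipschitz function on a subset of $\R^d$ extends to a $1$-Lipschitz function on $\R^d$. Majority votes in this proof break ties with fair coins.

\emph{Example 1: one noisy bit.} Let $Z$ be a uniform sign and let $\ell(w,z)=-wz$, which belongs to all three classes. Node $k$ multiplies the majority of its samples by an independent sign of mean $\theta=\sqrt{I\wedge1}$. The $\chi^2$ divergence of its output from a uniform sign is $\theta^2$ at most, so $I(W_k;S_k)\le\theta^2\le I$. By \eqref{eq:moment},
$$\E\Delta=\frac{\theta}{nK}\,\E\Big|\sum_{i=1}^nZ_{i,1}\Big|\ge\frac1{2K}\sqrt{\frac{I\wedge1}{n}} .$$
If $I<1$, this dominates the other terms of \eqref{eq:main}. From now on let $I\ge1$.

\emph{Example 2: many weak correlations.} Let $m=\lfloor I\rfloor\wedge n$, and let $z=(j,y)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. Let $V_{k,j}$ be the majority label among the samples at node $k$ with index $j$. Take orthonormal vectors $e_{k,v}$, indexed by nodes $k$ and strings $v\in\{\pm1\}^m$, and let $W_k=e_{k,V_k}$. Each node has $2^m\le e^I$ possible outputs.

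The string $V_k$ is uniform. Given that one specified sample at node $k$ equals $(j,y)$, symmetry shows that $V_k$ has density $1+\theta yv_j$ with respect to the uniform law, for a constant $\theta$. If $Y$ is the sum of the labels with index $1$ at one node, then \eqref{eq:moment} gives
$$\theta=\frac mn\E|Y|\ge\frac12\sqrt{\frac mn}.$$
Put $H=y\sum_kV_{k,j}$. The joint law of $X$ and a uniformly chosen training sample has density $1+\theta H/K$ with respect to the law of $(X,Z)$. Hence, for every loss,
\begin{equation}\label{eq:H}
\E\Delta=-\frac{\theta}{K^2}\,\E[F_Z(X)H].
\end{equation}
In this expectation $H$ is a sum of $K$ independent uniform signs.

For the convex class, we use a loss of the kind introduced in \cite{ssss}:
$$F_{(j,y)}(x)=\Big(\sum_{k,v:\ yv_j=-1}x_{k,v}^2\Big)^{1/2}.$$
Then $F_Z(X)=\sqrt{(K-H)/2}$. By the symmetry of $H$,
$$-\E[F_Z(X)H]=\frac12\,\E\frac{H^2}{\sqrt{(K+H)/2}+\sqrt{(K-H)/2}}\ge\sqrt{\frac K8}.$$
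So \eqref{eq:H} gives $\E\Delta\gtrsim\theta K^{-3/2}$.

For the general class, define $F_z(X)=-\sgn(H)\sqrt{|H|/2}$ on the possible values of $X$. This adapts the classical example showing that dimension-free concentration on the cube requires convexity \cite{lt}. Two values of $X$ that differ at $h$ nodes are at distance $\sqrt{2h}$, and their values of $H$ differ by at most $2h$. Since
$$\Big|\sgn(H)\sqrt{|H|}-\sgn(H')\sqrt{|H'|}\Big|\le\sqrt{2|H-H'|},$$
the function $F_z$ is $1$-Lipschitz on these points, and we extend it. By Jensen's inequality and \eqref{eq:moment},
$$-\E[F_Z(X)H]=\frac{\E|H|^{3/2}}{\sqrt2}\ge\frac{K^{3/4}}4 .$$
So $\E\Delta\ge\theta K^{-5/4}/4$.

For the smooth class, apply Lemma \ref{lem:ll} to this last $F_z$ with $s=8K^{-1/4}$. Since $\E|H|\le\sqrt K$, the resulting $G_z$ satisfies $-\E[G_Z(X)H]\ge K^{3/4}/8$. The loss $G_z(Kw)/K$ is $8K^{3/4}$-smooth. Multiplying it by $\beta/(8K^{3/4})\le1$ gives a $1$-Lipschitz, $\beta$-smooth loss with $\E\Delta\ge\beta\theta/(64K^2)$.

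\emph{Example 3: memorization.} Let $m=n\wedge\lfloor I/(3\log(eK))\rfloor$. If $m=0$, the last term of \eqref{eq:main} is at most $3/(nK)$, and Example 1 suffices. Otherwise let $Z$ be uniform on $\{1,\dots,4mK\}$. Let $A_k$ be the set of values among the first $m$ samples at node $k$, and let $W_k=e_{k,A_k}$, again using orthonormal vectors. The number of sets of size at most $m$ is at most $(4eK)^m\le e^I$.

Define $F_z(X)=\mathbf 1\{z\notin\bigcup_kA_k\}$. Distinct values of $X$ are at distance at least $\sqrt2$, so $F_z$ has a $1$-Lipschitz extension. We have $\E F_Z(X)\ge3/4$. The last $n-m$ samples at each node are independent of $X$, while $F_z(X)=0$ on the first $m$. Therefore $\E\Delta\ge3m/(4nK)$.
\end{proof}

The common distribution $\pi$ is essential for the exponents above $1$, because it prevents the loss from knowing which node holds a sample. Suppose instead that node $k$ samples from $\pi_k$, and that $L$ is the average of the $K$ population risks. Lemmas \ref{lem:id} and \ref{lem:local}(b), with $Z\sim\pi_k$ at node $k$, still give $\frac4K\sqrt{(I\wedge n)/n}$. This bound is then tight. In Example 2, tag each sample with its node $k$ and use $F=-yV_{k,j}/\sqrt2$, which gives $\E\Delta=\theta/(\sqrt2K)$.

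\subsection{Communication and Privacy Constraints}
The examples also respect the two operational constraints considered in \cite{bdp}.

\begin{cor}[Communication Constraints]
Under Assumption \ref{ass:lip}, suppose each $W_k$ takes at most $2^B$ values, where $B\ge1$. The worst case of $\E\Delta$ has the order of \eqref{eq:main} with $I=B$.
\end{cor}
\begin{proof}
Assumption \ref{ass:info} holds with $I=B\log2$. For this $I$, the examples use at most $\max\{2,e^I\}=2^B$ outputs per node. Changing $I$ by a constant factor changes \eqref{eq:main} by at most a constant factor.
\end{proof}

\begin{cor}[Privacy Constraints]
Under Assumption \ref{ass:lip}, suppose that for each $k$ the laws of $\mathcal A_k(s)$ and $\mathcal A_k(s')$ have likelihood ratio at most $e^\varepsilon$ for all datasets $s,s'$. The worst case of $\E\Delta$ has the order of \eqref{eq:main} with $I=\varepsilon\wedge\varepsilon^2$.
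\end{cor}
\begin{proof}
The upper bound follows from the standard estimate $I(W_k;S_k)\le\varepsilon\wedge(e-1)\varepsilon^2$, as in \cite[Corollary 1]{bdp}. Example 1 with $\theta=\tanh(\varepsilon/2)$ is $\varepsilon$-private and attains the first term. That term dominates when $\varepsilon\le2$.

For $\varepsilon>2$, take Examples 2 and 3 with $I=\varepsilon/2$. With probability $1/2$, let each node replace its output by a uniformly random one of its $M\le e^{\varepsilon/2}$ possible outputs. The likelihood ratio is at most $M+1\le e^\varepsilon$. In Example 2, this halves $\theta$. In Example 3, the transmitted set of node $k$ misses a fresh sample with probability at least $3/4$, and misses each of the node's first $m$ samples with probability at most $1/2$. The other nodes jointly miss each fixed $z$ with a common probability of at least $3/4$. Hence $\E\Delta\ge3m/(16nK)$.
\end{proof}

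\section{Iterative Algorithms}
Now let there be $T$ rounds. In round $t$, node $k$ forms an input $U_k^t$ in any way from its dataset, the history, and its own randomness. It passes this input through a channel that is fixed in advance and uses fresh noise. The output is $W_k^t$, with $\|W_k^t\|\le1$. The server broadcasts $W^t=\frac1K\sum_kW_k^t$. As in \cite{bdp}, the final model is a fixed linear combination
$$\widehat W=\sum_{t=1}^Ta_tW^t .$$
The last iterate and the average iterate both have $\sum_t|a_t|=1$. If the messages are updates, then the $a_t$ are step sizes. Samples may be reused without restriction.

Let $I_k^t=I(U_k^t;W_k^t)$, which is at most the capacity of the channel. For a fixed $B$-bit codebook with an arbitrary encoder, $I_k^t\le B\log2$. For a fixed randomizer that is $\varepsilon$-private in its entire input, $I_k^t\lesssim\varepsilon\wedge\varepsilon^2$. One may also regard the local algorithm itself as the channel, with $U_k^t=(S_k,W^{t-1})$.

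The models are now dependent, so Lemma \ref{lem:id} does not apply. We instead run many copies of the protocol and simulate each channel with a random codebook, using rejection sampling as in \cite{hjmr}. Applying Theorem \ref{thm:tal} to independent copies is the lifting idea of Liu \cite{liu}; see also \cite{vh}. The reason it works for averaging is that Gaussian widths add under Minkowski sums, however the summands are chosen.

\begin{thm}[Any Number of Rounds]\label{thm:multi}
Under Assumption \ref{ass:lip},
$$\E\Delta\le\frac{C_0}{\sqrt{nK}}\sum_{t:\,a_t\ne0}|a_t|\cdot\frac1K\sum_{k=1}^K\sqrt{2I_k^t} .$$
\end{thm}
\begin{proof}
Subtracting $\ell(0,z)$ from the loss does not change $\E\Delta$, so assume $\ell(0,z)=0$. Let $h=(t,k)$ range over the messages with $a_t\neq0$, and put $\alpha_h=a_t/K$. Write $U_h,W_h,I_h$ accordingly, and let $\mu_h$ be the law of $W_h$. We may assume that every $I_h$ is finite.

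Fix $\eta>0$ and consider $R$ independent runs of the protocol, on independent datasets $S^{(1)},\dots,S^{(R)}$. Let $\mathbf U_h$ and $\mathbf W_h\in\R^{dR}$ collect the inputs and outputs of channel $h$ in these runs. Draw a codebook $\mathcal C_h$ of $M_h=\lceil e^{R(I_h+2\eta)}\rceil$ independent vectors from $\mu_h^{\otimes R}$. The codebooks are independent of one another and of the data.

We first generate the runs so that $\mathbf W_h\in\mathcal C_h$ with probability tending to one. Proceed in time order. Given $\mathbf U_h$, let $p$ be the required conditional density of $\mathbf W_h$ with respect to $\mu_h^{\otimes R}$. It exists almost surely because $I_h<\infty$. Put
$$A=e^{R(I_h+\eta)},\qquad\zeta=\int(p\wedge A)\,d\mu_h^{\otimes R}.$$
With probability $\zeta$, scan $\mathcal C_h$, accept each codeword with probability $(p\wedge A)/A$, and output the first one accepted. This produces an output with subprobability density
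$$p^\circ=(p\wedge A)\big(1-(1-\zeta/A)^{M_h}\big)\le p .$$
If there is no output, sample from the density proportional to $p-p^\circ$. The codebook $\mathcal C_h$ is independent of everything generated earlier, so $\mathbf W_h$ has exactly the required conditional law. Thus we obtain $R$ independent runs of the protocol.

The variable $\log p(\mathbf W_h)$ is a sum of $R$ i.i.d.\ terms of mean $I_h$. By the law of large numbers, $\E\zeta\ge\Pr\{p(\mathbf W_h)\le A\}\to1$. Since $\zeta\le1$ and $M_h/A\to\infty$, it follows that $\Pr\{\mathbf W_h\in\mathcal C_h\}\to1$. So with probability $1-o(1)$, the vector of the $R$ final models belongs to the Minkowski sum
$$\mathcal R=\sum_h\alpha_h\mathcal C_h .$$
This finite set is independent of the data. Every codeword has norm at most $\sqrt R$, so
\begin{equation}\label{eq:width}
\omega(\mathcal R)=\sum_h|\alpha_h|\,\omega(\mathcal C_h)\le\sum_h|\alpha_h|\sqrt{2R\log M_h}.
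\end{equation}

For $\mathbf w=(w_1,\dots,w_R)$, define $Y_{\mathbf w}=\sum_{j=1}^R\big(L(w_j)-L_{S^{(j)}}(w_j)\big)$. An increment $Y_{\mathbf w}-Y_{\mathbf w'}$ is a sum of independent centered terms. The $nK$ terms from run $j$ each have range at most $2\|w_j-w_j'\|/(nK)$. By Hoeffding's lemma, Theorem \ref{thm:tal} applies conditionally on the codebooks, with $\sigma=1/\sqrt{nK}$.

Both on $\mathcal R$ and at the actual output, $|Y_{\mathbf w}|\le2R\sum_h|\alpha_h|$. The event that the output lies outside $\mathcal R$ therefore contributes $o(R)$. Using \eqref{eq:width},
$$R\,\E\Delta\le\E\max_{\mathbf w\in\mathcal R}Y_{\mathbf w}+o(R)\le\frac{C_0}{\sqrt{nK}}\sum_h|\alpha_h|\sqrt{2R\log M_h}+o(R).$$
Divide by $R$, let $R\to\infty$, and then let $\eta\to0$.
\end{proof}

Two rounds are enough to attain this bound.

\begin{thm}[Tightness with Interaction]\label{thm:two}
Let $T\ge2$ and $I\ge\log3$. Consider all problems and protocols that satisfy Assumption \ref{ass:lip}, with $\sum_t|a_t|\le1$ and every $I_k^t\le I$. The worst case of $\E\Delta$ has order
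$$1\wedge\sqrt{\frac{I}{nK}} .$$
The lower bound holds with a convex loss and at most $e^I$ possible values per message.
\end{thm}
\begin{proof}
The upper bound follows from Theorem \ref{thm:multi} and $\E\Delta\le2$.

For the lower bound, let $m=nK\wedge\lfloor I/\log3\rfloor$, and let $z=(j,y)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. Work in $\R^m\oplus\R^{2^m}$, where the second summand has an orthonormal basis $e_v$ indexed by $v\in\{\pm1\}^m$. Let $Y_{k,j}$ be the sum of the labels with index $j$ at node $k$.

In round one, node $k$ sends $m^{-1/2}(\sgn Y_{k,j})_{j\le m}$, with $\sgn0=0$. This message has at most $3^m\le e^I$ values. In round two, every node reads the signs $V\in\{\pm1\}^m$ of the first $m$ coordinates of $W^1$, counting zero as positive, and sends $e_V$. Take $\widehat W=W^2=e_V$, and let all later messages be zero.

The loss $\ell(w,(j,y))=(\sum_{v:\,yv_j=-1}\ip{w}{e_v}^2)^{1/2}$ is convex and $1$-Lipschitz. It equals $(1-yV_j)/2$ at $e_V$. Let $\nu=n/m$ and $p=\Pr\{Y_{1,1}\ne0\}\le1\wedge\nu$. Conditioning on the signs of the $Y_{k,1}$ gives
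$$\E\Delta=\frac m{2nK}\,\E\Big[V_1\sum_kY_{k,1}\Big]=\frac m{2nK}\cdot\E|Y_{1,1}|\cdot\frac1p\,\E\Big|\sum_k\sgn Y_{k,1}\Big| .$$
By \eqref{eq:moment} and $K\nu\ge1$,
$$\E|Y_{1,1}|\ge\frac12\sqrt{\nu(1\wedge\nu)},\qquad
\frac1p\,\E\Big|\sum_k\sgn Y_{k,1}\Big|\ge\frac12\Big(K\wedge\sqrt{K/p}\Big)\ge\frac12\sqrt{\frac K{1\wedge\nu}} .$$
Hence $\E\Delta\ge\frac18\sqrt{m/(nK)}$.
\end{proof}

It follows that the $1/K$ rate for the surrogate error in \cite[Corollary 3]{bdp} has no counterpart for the true error with general convex Lipschitz losses. The example also shows why the input in $I_k^t$ must include the broadcast. Its final model is built only from second-round messages, and these satisfy $I(W_k^2;S_k\,|\,W^1)=0$.

\end{document}
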